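# Private Optimization Without a Curator: The Communication Cost of Certainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Muñoz Medina, Syed, Vassilvitskii and Vitercik showed that a trusted curator can privately solve a linearly constrained problem so that, with probability 1, the solution is feasible and nearly optimal. We determine how far this guarantee extends when the curator is replaced by one round of secure aggregation among $N$ anonymous users. We prove that if each user sends $c$ bits, the guaranteed loss is $\Omega\big(8^{-c/N}\sqrt{N\ln(1/\delta)}/\epsilon\big)$, even for one variable and one constraint, and even if every user is honest. Matching protocols show that $O(\log N)$ bits give loss of order $\sqrt N$, that $N$ bits give nothing better, and that any polynomial improvement takes $\Theta(N\log N)$ bits. At that price the curator's loss is attained. With a shuffler in place of the aggregator, polylogarithmically many bits attain the curator's loss, so the two channels are exponentially separated.

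## 1 Introduction

Differential privacy [DMNS06] requires noise, and noise can push the solution of an optimization problem out of its feasible region. Muñoz Medina et al. [MSVV21] showed how to prevent this for problems of the form
$$\max\{g(x): Ax\le b(D)\},$$
where $b(D)$ depends on a private database $D$. They tighten each constraint by a bounded random amount. Both feasibility and their bound on the lost objective value then hold with probability 1.

Their algorithm is run by someone who sees the data. Consider a stripped-down version of their portfolio application. Each of $N$ people privately pledges zero or one dollar, and a manager wants to invest as much as possible without exceeding the total $k(D)$:
$$\max\{x : x\le k(D)\}.\tag{1}$$
A trusted manager can always invest between $k(D)-O(\ln(1/\delta)/\epsilon)$ and $k(D)$ dollars.

The usual way to remove such a manager is secure aggregation [B+17]. Each person adds a little noise, and only the sum of the messages is revealed. But nobody then checks the total noise, and all $N$ people might draw large values at once. This suggests the question we study:

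*What does it cost to keep a probability-1 guarantee when no one sees the data?*

### 1.1 Results overview

Write $\ell=\ln(1/\delta)$. Let $A$ have $m$ rows, let $g$ be $L$-Lipschitz, let $\Delta$ be the $\ell_1$-sensitivity of $b(D)$, and let $\alpha(A)$ be the condition number used in [MSVV21]. Section 2 gives the model and the parameter range. We begin with three protocols.

**Theorem 1.1 (Simplified upper bound).** *There are $(\epsilon,\delta)$-differentially private protocols whose output is always feasible and that have the following guarantees.*

| Channel | Bits per user | Loss, with probability 1 |
|---|---|---|
| Aggregation | $O(m\log(N\Delta))$ | $O(L\alpha(A)\Delta\sqrt{N\ell}/\epsilon)$ |
| Aggregation | $O(mN\log(N\Delta))$ | $O(L\alpha(A)\Delta\ell/\epsilon)$ |
| Shuffling | $O(m\log^4(mN\Delta/\delta))$ | $O(L\alpha(A)\Delta\ell/\epsilon)$ |

The first protocol is a variant of the binomial mechanism. The other two attain the order of loss that [MSVV21] prove optimal for a curator. The second looks wasteful: on Problem (1), each person sends about $N\log N$ bits to report a single bit. Our main result is that this is necessary.

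**Theorem 1.2 (Simplified lower bound).** *Suppose an $(\epsilon,\delta)$-differentially private aggregation protocol for Problem (1) uses $c$ bits per user. If, with probability 1, its output is feasible and has loss at most $s$, then*
$$s\ \ge\ \frac{\sqrt{N\ell}}{2500\,\epsilon}\cdot 8^{-c/N}.$$

Together the theorems give the following picture for Problem (1).

- For every $c$ between a large multiple of $\log N$ and $N$, the optimal loss is $\Theta(\sqrt{N\ell}/\epsilon)$.
- Loss $N^{1/2-\gamma}\sqrt\ell/\epsilon$ requires $c\ge\frac\gamma3N\log_2N-4N$.
- For $\ell\le N^{0.9}$, attaining the curator's loss takes $\Theta(N\log N)$ bits.

**Feasibility alone.** Theorem 1.2 also applies to the system $k(D)-s\le x\le k(D)$, which has no objective. For fixed $\epsilon$ and $s=N^{0.49}$, merely never violating these two constraints takes $\Omega(N\log N)$ bits per user.

**Shuffling versus aggregation.** For $\delta=1/\mathrm{poly}(N)$, the curator's loss on Problem (1) costs $O(\log^4N)$ bits with a shuffler and $\Theta(N\log N)$ bits with an aggregator. When a small failure probability is allowed, both channels count accurately with polylogarithmic communication [BBGN20].

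**Scope.** As is standard in the shuffle model, all users run the same randomizer. Some such condition is needed, since otherwise one designated user could be trusted to add all the noise. The lower bound concerns guarantees that hold with probability exactly 1. It allows public randomness and unbounded computation, and it assumes no robustness to dropouts or collusion. Our two low-loss protocols assume that all users take part honestly.

### 1.2 Additional related research

**Bounded noise.** Dagan and Kur [DK22] answer many queries with bounded noise. Benvenuti et al. [BBDH24] extend guaranteed feasibility to private constraint matrices. Both works use a curator. It is classical that a nonconstant bounded random variable is not infinitely divisible. That fact concerns only protocols that add noise to the count, whereas Theorem 1.2 covers every encoding into every abelian group.

**Distributed counting.** The binomial mechanism is due to Dwork et al. [DKMMN06]. Ghazi, Pagh and Velingker [GPV19] let a random subset of the users add bounded noise, an idea we reuse. The negative binomial mechanism of Ghazi et al. [GKMP20] has one-sided noise and so can be made always feasible, but its noise is unbounded.

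**Lower bounds.** The closest earlier result that we know is by Ghazi et al. [GGK+20]. They show that shuffled counting with error $N^{1/2-\Omega(1)}$ needs $\Omega(\sqrt{\log N})$ bits per user under *pure* privacy. The lower bounds of [BCJM21, CU21] require robustness to dropouts and concern problems with large domains. We know of no earlier superlogarithmic communication lower bound for approximately private counting.

**Cryptography.** Halevi et al. [HIKR23] introduced additive randomized encodings. Bitansky et al. [BEGI25] construct statistically secure ones for all functions, and deduce that shuffling can realize any central mechanism with essentially the same utility. Such encodings may give each party its own encoder, while our protocols must be correct even when identical users draw identical coins.

Our protocols use Shamir's threshold scheme [Sha79] in span-program form [KW93], and the split-and-mix protocol of [IKOS06]. Our lower bound uses Marton's coupling [Mar86]. Its pigeonhole step is in the spirit of Kilian and Nisan's bound on share sizes (see [BGK16]).

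## 2 Differential privacy definition and protocols

A database $D=(D_1,\dots,D_N)$ holds one record per user. Two databases are neighbors if they differ in one record. A randomized map $M$ is $(\epsilon,\delta)$-differentially private (DP) if
$$\Pr[M(D)\in V]\le e^\epsilon\Pr[M(D')\in V]+\delta$$
for all neighbors $D,D'$ and events $V$. Throughout, we assume
$$0<\epsilon\le1,\qquad 0<\delta\le2^{-12}\epsilon^2,\qquad N\ge1000\,\ell/\epsilon^2 .$$
In particular, $\ell\ge8$.

A *protocol* consists of an abelian group $G$, a randomizer $R$ from records to $G$, and an analyzer. The users apply $R$ independently. The analyzer sees the *view* $\sum_jR(D_j)$ and outputs a solution. Everyone may also read a public random string, which we take to include the analyzer's coins. The protocol is DP if the view and the public string are jointly DP.

In *aggregation*, $G$ is finite. Messages are masked by uniform elements of $G$ in transit, so the cost is $\log_2|G|$ bits per user. In *shuffling* [CSUZZ19], each user sends a list of strings and the view is the multiset of all strings sent. This is the case where $G$ is the free abelian group on strings, and the cost is the encoded length of a user's list.

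The *loss* of an output $x$ is $\max\{g(x'):Ax'\le b(D)\}-g(x)$. We assume that all maxima are attained.

## 3 Multi-dimensional optimization by aggregation

We take $b(D)=b_0+\sum_jv(D_j)$, where $v$ has values in $\mathbb Z^m$ and $\|v(a)-v(a')\|_1\le\Delta$ for all records $a,a'$ and an integer $\Delta\ge1$. After shifting $b_0$, each coordinate of $v$ has minimum zero. Following [MSVV21], we assume that some point is feasible for every database. Here this means that $Ax\le b_0$ has a solution.

Let $g$ be $L$-Lipschitz in the $\ell_q$-norm. Li's condition number $\alpha_{p,q}(A)$ [Li93] has the following property: if $Ax\le b$, and the set $\{x':Ax'\le\bar b\}$ is nonempty, then $x$ is within $\ell_q$-distance $\alpha_{p,q}(A)\|b-\bar b\|_p$ of that set. Put $\alpha(A)=\inf_{p\geq1}\alpha_{p,q}(A)m^{1/p}$. Multiplying $A$ and $b$ by $N$ leaves $\alpha(A)\Delta$ unchanged, so in our protocols we assume $\Delta\ge N$.

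All our analyzers compute a vector $\tilde b\le b(D)$ and maximize $g$ subject to $Ax\le\max\{\tilde b,b_0\}$, with the maximum taken coordinatewise. As in [MSVV21], this program is feasible and its solution satisfies the true constraints. By Li's bound, its loss is at most
$$L\,\alpha(A)\,\|b(D)-\tilde b\|_\infty.\tag{2}$$

Given an integer $r$ with $36\ell\le r\le N$, let $w=\lceil6\Delta\sqrt{\ell/r}/\epsilon\rceil$. An *$r$-share* is a uniformly random vector in $\{0,\dots,2w-1\}^m$. Its entries are at most $13\Delta\sqrt{\ell/r}/\epsilon$. The following lemma is proved in Appendix A.

**Lemma 3.1.** *If $\eta$ is a sum of at least $r$ independent $r$-shares, then $D\mapsto b(D)-\eta$ is $(\epsilon,3\delta^2)$-DP.*

We compute modulo a prime $P>N(\Delta+2w)$ of size $(N\Delta)^{O(1)}$. The vectors $\eta$ and $b(D)-b_0-\eta$ can then be recovered from their residues.

**Theorem 3.2.** *There is an $(\epsilon,\delta)$-DP aggregation protocol with $O(m\log(N\Delta))$ bits per user that is always feasible and always has loss at most $13L\alpha(A)\Delta\sqrt{N\ell}/\epsilon$.*

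*Proof.* User $j$ sends $v(D_j)-\eta_j$, where $\eta_j$ is an $N$-share. Apply Lemma 3.1 and Equation (2). ∎

To do better, we let only about $\ell$ volunteers add noise. The danger is that too many users volunteer. We therefore have the volunteers deposit a copy of their noise under a mask that the other users supply. If too many volunteer, too few are left to complete the mask, and the analyzer removes the noise.

The mask is built from homogeneous linear equations over $\mathbb F_P$ in a set of variables, one of which is called $f_0$. We identify an equation with its coefficient vector, and let $e_0$ be the unit vector of $f_0$. A system is *closed* if all its solutions have $f_0=0$, and *open* otherwise.

**Lemma 3.3.** *Given equations $e_1,\dots,e_t$ and $\eta\in\mathbb F_P^m$, let $Z=\eta e_0^\top+\sum_{i=1}^t\rho_ie_i^\top$, where the $\rho_i\in\mathbb F_P^m$ are independent and uniform. If the system is closed, the distribution of $Z$ does not depend on $\eta$. If it is open, then $Zf=\eta$ for every solution $f$ with $f_0=1$.*

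*Proof.* If the system is closed, then $e_0$ lies in the span of $e_1,\dots,e_t$. So $\sum_i\rho_ie_i^\top$ is uniform on a subspace that contains $\eta e_0^\top$. The second statement holds because $e_i^\top f=0$ for $i\geq1$. ∎

**Theorem 3.4.** *There is an $(\epsilon,\delta)$-DP aggregation protocol with $O(mN\log(N\Delta))$ bits per user that is always feasible and always has loss at most $400L\alpha(A)\Delta\ell/\epsilon$.*

*Proof.* Let $r=\lceil36\ell\rceil$ and $d=N-5r$. The variables are the coefficients of a polynomial $f(X)=\sum_{i<d}f_iX^i$.

Each user volunteers with probability $2r/N$. A volunteer draws an $r$-share $\eta_j$. Every other user sets $\eta_j=0$ and draws a uniform *tag* $a_j\in\mathbb F_P\setminus\{0\}$. A message has three parts.

1. Every user sends $v(D_j)-\eta_j$.
2. A non-volunteer sends $(1,a_j,\dots,a_j^N)$, and a volunteer sends zero.
3. A volunteer sends $\eta_je_0^\top$. A non-volunteer *submits* the equation $f(a_j)=0$. To submit an equation $e$ means to send $\rho e^\top$ for a fresh uniform $\rho\in\mathbb F_P^m$.

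Let $\eta=\sum_j\eta_j$. The first part reveals $b(D)-\eta$. The second reveals the multiset of tags, by Newton's identities. The third is the matrix $Z$ of Lemma 3.3.

*Quality.* If there are fewer than $d$ distinct tags $a$, then $\prod_a(1-X/a)$ is a solution with $f_0=1$. The analyzer recovers $\eta$ and sets $\tilde b=b(D)$. Otherwise it sets $\tilde b=b(D)-\eta$. In this case there are at most $5r$ volunteers, so
$$\|\eta\|_\infty\le65\Delta\sqrt{r\ell}/\epsilon\le400\Delta\ell/\epsilon.$$
Equation (2) now bounds the loss for every outcome of the coins.

*Privacy.* By Chernoff bounds, the number of volunteers lies in $[r,4r]$ except with probability $2e^{-r/4}$. Since $P>N^2$, each tag repeats an earlier one with conditional probability at most $1/N$. So $r$ or more repeats occur with probability at most $1/r!\le e^{-r}$. Hence, except with probability $3\delta^9$, there are at least $r$ volunteers and at least $d$ distinct tags.

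Condition on roles and tags with this property. They are independent of the data. The system is closed, so by Lemma 3.3 the view is a post-processing of $b(D)-\eta$. Lemma 3.1 shows that the protocol is $(\epsilon,3\delta^2+3\delta^9)$-DP. ∎

We come to the main result. It depends only on the number of possible views, so it applies to both channels.

**Theorem 3.5.** *Consider an $(\epsilon,\delta)$-DP protocol on $D\in\{0,1\}^N$ whose view takes at most $2^c$ values for each public string. Suppose that for every $D$ its output lies in $[k(D)-s,\,k(D)]$ with probability 1. Then*
$$s\ge\frac{\sqrt{N\ell}}{2500\,\epsilon}\cdot8^{-c/N}.$$

We will build a new estimator of $k(D)$ from the view. Its error will change by only $O(8^{c/N}s/N)$ when one user's record and message change. The error is therefore concentrated, and we compare it with the following standard consequence of group privacy, proved in Appendix A.

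**Lemma 3.6.** *If $M$ is real-valued and $(\epsilon,\delta)$-DP, and $D$ is uniform on $\{0,1\}^N$, then $\Pr[\,|M(D)-k(D)|\ge\ell/(16\epsilon)\,]\ge4\delta$.*

*Proof of Theorem 3.5.* We may assume $s>0$. For almost every public string, the guarantee holds with conditional probability 1 on every database. Fix such a string.

Let $\mu$ be the distribution of $(R(X),X)\in G\times\mathbb Z$ for a uniform bit $X$, and let $S$ be its support, which is finite. For a tuple $y$ of elements of $S$, let $\sigma(y)$ be its sum. When $y\sim\mu^N$, the sum $\sigma(y)=(z,k)$ consists of the view and the count of a uniform database.

On the group generated by $S-S$, define
$$\|\gamma\|=\min\{t:\ \gamma=\sigma(y)-\sigma(y')\text{ for some }y,y'\in S^t\}.$$
This function is symmetric and subadditive. It satisfies $\|\sigma(y)-\sigma(y')\|\le d_H(y,y')$, where $d_H$ is Hamming distance. Certainty enters the proof only through the implication
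$$\|(0,k)\|\le N\quad\Longrightarrow\quad|k|\le s.\tag{3}$$
To see this, pad the two tuples that represent $(0,k)$ with common entries until they have length $N$. We obtain two executions of positive probability with the same view, whose counts differ by $k$. The analyzer's output lies in the allowed interval for both counts, so $|k|\le s$.

Define $h$ by $e^{-hN}=\delta\,2^{-c}/(N+1)$, and call the elements of
$$\mathcal T=\Big\{\gamma:\Pr_{y\sim\mu^N}[\sigma(y)=\gamma]\ge e^{-hN}\Big\}$$
*typical*. There are at most $2^c(N+1)$ possible sums, so $\sigma(y)$ is typical with probability at least $1-\delta$. Put
$$J=\lceil4e^h\rceil,\qquad T=2N/J^2.$$
Our assumption on $N$ gives $((N+1)/\delta)^{1/N}\le1.02$, and hence $J\le6\cdot2^{c/N}$.

Any two typical sums are at distance at most $N$. The first claim says that among many typical sums, some two are noticeably closer.

**Claim 3.7.** *For any $\gamma_1,\dots,\gamma_J\in\mathcal T$, there are $i\ne j$ with $\|\gamma_i-\gamma_j\|\le N-T$.*

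*Proof of Claim 3.7.* Let $\nu_i$ be $\mu^N$ conditioned on $\sigma(y)=\gamma_i$. Then $\mathrm{KL}(\nu_i\|\mu^N)\le hN$.

We generate $y^0\sim\mu^N$ and $y^i\sim\nu_i$ together, one coordinate at a time. At coordinate $t$, draw $y^0_t\sim\mu$. Then, for each $i$, draw $y^i_t$ from $\nu_i(\cdot\mid y^i_{<t})$, maximally coupled with $y^0_t$.

Let $\kappa_{it}=\mathrm{KL}(\nu_i(\cdot\mid y^i_{<t})\,\|\,\mu)$. The Bretagnolle–Huber inequality states that $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$. So, given the past, $y^i_t=y^0_t$ with probability at least $\frac12e^{-\kappa_{it}}$. The chain rule gives $\sum_t\mathbb E\kappa_{it}\le hN$. By Jensen's inequality, $y^i$ agrees with $y^0$ in at least $Ne^{-h}/2$ coordinates in expectation.

Let $n_t$ be the number of indices $i\geq 1$ with $y^i_t=y^0_t$. We have shown that $\mathbb E\sum_tn_t\ge JNe^{-h}/2\ge2N$. Fix an outcome with $\sum_tn_t\ge2N$. Then
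$$\sum_t\binom{n_t}2\ge\sum_t(n_t-1)\ge N.$$
So some pair $y^i,y^j$ agrees in at least $N/\binom J2\ge T$ coordinates. Their sums are $\gamma_i$ and $\gamma_j$, and the claim follows. ∎

Next we use these $T$ spare coordinates. A *path* is a finite sequence of typical points in which each move is labeled as one of two kinds.

- A *jump* from $(z,k)$ to $(z,k')$ has gain $k'-k$ and length 0.
- A *step* from $\gamma$ to $\gamma'$ has gain 0 and length $\|\gamma'-\gamma\|$.

Gains and lengths add along a path. By subadditivity, a path from $\gamma$ to $\gamma'$ with gain $u$ and length $\lambda$ satisfies
$$\|\gamma'-\gamma-(0,u)\|\le\lambda.\tag{4}$$

**Claim 3.8.** *A path of length $\lambda$ has gain at most $2Js(1+\lambda/T)$.*

*Proof of Claim 3.8.* We first show that a path of length at most $T$ has gain at most $2Js$. Suppose not. For $i=1,\dots,J$, let $\gamma_i$ be the first point at which the accumulated gain exceeds $2s(i-1)$, and let $u_i$ be the accumulated gain there. By (3), each jump gains at most $s$, so $u_i\le2s(i-1)+s$. Therefore $u_j-u_i>s$ whenever $i<j$.

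Claim 3.7 gives $i<j$ with $\|\gamma_j-\gamma_i\|\le N-T$. Applying (4) to the subpath from $\gamma_i$ to $\gamma_j$ yields
$$\|(0,u_j-u_i)\|\le\|\gamma_j-\gamma_i\|+T\le N.$$
This contradicts (3).

For a general path, scan the moves in order. Whenever a step would make the current piece longer than $T$, delete that step and start a new piece. Each deleted step and the piece before it have total length more than $T$, so there are at most $1+\lambda/T$ pieces. Each piece gains at most $2Js$, and deleted steps gain nothing. ∎

We can now build the estimator. Let $\Lambda=2Js/T=J^3s/N$. For $\gamma\in\mathcal T$, define
$$\Phi(\gamma)=\sup\{\text{gain}-\Lambda\cdot\text{length}\},$$
where the supremum is over paths that start at $\gamma$. Claim 3.8 shows that $0\le\Phi\le2Js$. Prepending a step to a path shows that
$$|\Phi(\gamma)-\Phi(\gamma')|\le\Lambda\|\gamma-\gamma'\|.\tag{5}$$
Prepending a jump shows that $\Phi(z,k)\ge k'-k+\Phi(z,k')$ whenever both points are typical. By symmetry, equality holds. Hence
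$$E(z)=k+\Phi(z,k)\qquad\text{for }(z,k)\in\mathcal T$$
is well defined: it depends only on the view $z$. Set $E(z)=0$ for all other views.

For $y\in S^N$, let
$$\Psi(y)=\min_{y':\,\sigma(y')\in\mathcal T}\big\{\Phi(\sigma(y'))+\Lambda\,d_H(y,y')\big\}.$$
Changing one coordinate of $y$ changes $\Psi$ by at most $\Lambda$. By (5), $\Psi(y)=\Phi(\sigma(y))$ whenever $\sigma(y)$ is typical. McDiarmid's inequality gives
$$\Pr\Big[|\Psi-\mathbb E\Psi|\ge\Lambda\sqrt{N\ell/2}\Big]\le2\delta.$$

The estimator $M=E(z)-\mathbb E\Psi$ is a function of the view and the public string, so it is $(\epsilon,\delta)$-DP. When $\sigma(y)$ is typical, $M-k=\Psi-\mathbb E\Psi$. Thus $|M-k|<\Lambda\sqrt{N\ell/2}$ except with probability $3\delta$. The value of $\Lambda$ is the same for every public string, so this also holds on average over the string.

Lemma 3.6 now forces $\Lambda\sqrt{N\ell/2}>\ell/(16\epsilon)$. Since $J^3\le216\cdot8^{c/N}$, we conclude that
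$$s>\frac{\sqrt{2N\ell}}{16J^3\epsilon}\ge\frac{\sqrt{N\ell}}{2500\,\epsilon}\cdot8^{-c/N}.\qquad∎$$

## 4 Multi-dimensional optimization by shuffling

If each user sends at most $t$ bits to a shuffler, there are at most $2^{(t+1)N}$ views. Theorem 3.5 then shows that loss $N^{1/2-\gamma}\sqrt\ell/\epsilon$ on Problem (1) requires $t=\Omega(\log N)$, for fixed $\gamma>0$. We now show that polylogarithmically many bits suffice. The view must still be large, but each user can write to a small part of it.

We use the following result of Ishai et al. [IKOS06]; see also [BBGN20].

**Lemma 4.1 (Split and mix).** *For every $\theta\in(0,1)$ there is a $\kappa=O(\log(PN/\theta))$ with the following property. Suppose at most $N$ users each split an element of $\mathbb F_P$ into $\kappa$ uniformly random summands, and all the summands are shuffled. Then any two lists of inputs with the same length and the same total give outputs within total variation distance $\theta$.*

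**Theorem 4.2.** *There is an $(\epsilon,\delta)$-DP shuffle protocol with $O(m\log^4(mN\Delta/\delta))$ bits per user that is always feasible and always has loss at most $400L\alpha(A)\Delta\ell/\epsilon$.*

*Proof.* We keep the parameters $r$ and $d$, the volunteers, the tags and the polynomial $f$ from Theorem 3.4. We replace the dense equations $f(a_j)=0$ with sparse ones.

*The equations.* Let $B=\lceil3\ln(N/\delta^2)\rceil$. Create $\lceil N/B\rceil$ *blocks*. Each block $u$ has $2B$ *slots* $(u,i)$, for $1\le i\le2B$, so there are at most $4N$ slots. Let $n'$ be the power of two in $[4N,8N)$. By Linnik's theorem we can take $P\equiv1\pmod{n'}$ while keeping $P=(N\Delta)^{O(1)}$. Give each slot its own $n'$-th root of unity $\zeta_{ui}\in\mathbb F_P$.

The fast Fourier transform computes all the values $f(\zeta_{ui})$ from the coefficients of $f$. It uses $Q=O(N\log N)$ linear gates, each with at most two inputs. Introduce one variable and one defining equation for each gate, and let $F_{ui}$ be the output variable for $\zeta_{ui}$. Each slot $(u,i)$ also gets $i-1$ variables of its own, $H_{ui1},\dots,H_{ui(i-1)}$.

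Every user submits $\lceil(Q/N)\ln(Q/\delta^2)\rceil$ gate equations, chosen independently and uniformly. In addition, a non-volunteer with tag $a$ picks a uniform block $u$ and submits
$$F_{ui}+\sum_{t=1}^{i-1}H_{uit}\,a^t=0\qquad\text{for each }i\le2B.\tag{6}$$
Users announce their gate indices and their pairs $(u,a)$ as separate strings, so the analyzer knows the system.

Call slot $(u,i)$ *filled* if block $u$ receives at least $i$ distinct tags. By polynomial interpolation, the equations (6) for a filled slot force $F_{ui}=0$. For an unfilled slot, they can be solved for any value of $F_{ui}$, because the tags are nonzero.

*Quality.* Suppose fewer than $d$ slots are filled. Take $f=\prod(1-X/\zeta_{ui})$, where the product is over the filled slots. This extends to a solution of all the equations with $f_0=1$. The system is open, so the analyzer recovers $\eta$ and sets $\tilde b=b(D)$.

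Otherwise the analyzer sets $\tilde b=b(D)-\eta$. The number of filled slots is at most the number of non-volunteers, so there are at most $5r$ volunteers. The loss bound follows as in Theorem 3.4.

*Transmission.* A user's contribution to $Z$ is confined to $O(m\log^2(N/\delta))$ entries. Their positions are determined by the user's role and announcements. For each of these entries, and each entry of $v(D_j)-\eta_j$, the user sends $\kappa$ random summands labeled by the position. The analyzer always recovers the exact totals.

We choose $\theta$ in Lemma 4.1 to be $\delta^2$ divided by the total number of positions. Then $\kappa$ and the length of each labeled summand are $O(\log(mN\Delta/\delta))$. This gives the stated cost.

*Privacy.* Some block has more than $2B$ users with probability at most $Ne^{-B/3}\le\delta^2$. Some gate equation is missed with probability at most $\delta^2$. As before, there are at least $r$ volunteers and $d$ distinct tags except with probability $3\delta^9$.

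Condition on roles and announcements for which none of these failures occurs. At least $d$ slots are filled and every gate equation is present. In any solution, $f$ therefore has at least $d$ roots and is zero, so the system is closed.

Apply Lemma 4.1 to each position, and then Lemma 3.3. The view is within total variation distance $\delta^2$ of a post-processing of $b(D)-\eta$. By Lemma 3.1, the protocol is $(\epsilon,\delta')$-DP with
$$\delta'\le3\delta^2+(1+e)\delta^2+2\delta^2+3\delta^9\le\delta.\qquad∎$$

## 5 Conclusions

The probability-1 guarantee of [MSVV21] can be kept without a curator, but its cost depends on the channel. Already for a single constraint, anonymous aggregation must either lose order $N^{1/2-o(1)}$ in objective value or send $\Theta(N\log N)$ bits per user. Shuffling attains the curator's loss with polylogarithmic communication.

We have not determined the exact loss when $N\ll c\ll N\log N$. We also do not know whether the cost of aggregation must grow like $mN$ for $m$ constraints.

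## References

- [B+17] K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. CCS 2017.
- [BBDH24] A. Benvenuti, B. Bialy, M. Dennis, M. Hale. Guaranteed feasibility in differentially private linearly constrained convex optimization. arXiv:2409.08364.
- [BBGN20] B. Balle, J. Bell, A. Gascón, K. Nissim. Private summation in the multi-message shuffle model. CCS 2020.
- [BCJM21] V. Balcer, A. Cheu, M. Joseph, J. Mao. Connecting robust shuffle privacy and pan-privacy. SODA 2021.
- [BEGI25] N. Bitansky, S. Erabelli, R. Garg, Y. Ishai. Shuffling is universal: statistical additive randomized encodings for all functions. IACR ePrint 2025/1442.
- [BGK16] A. Bogdanov, S. Guo, I. Komargodski. Threshold secret sharing requires a linear size alphabet. TCC 2016.
- [CSUZZ19] A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT 2019.
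- [CU21] A. Cheu, J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. STOC 2021.
- [DK22] Y. Dagan, G. Kur. A bounded-noise mechanism for differential privacy. COLT 2022.
- [DKMMN06] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves: privacy via distributed noise generation. EUROCRYPT 2006.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [GGK+20] B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi, R. Pagh, A. Velingker. Pure differentially private summation from anonymous messages. ITC 2020.
- [GKMP20] B. Ghazi, R. Kumar, P. Manurangsi, R. Pagh. Private counting from anonymous messages: near-optimal accuracy with vanishing communication overhead. ICML 2020.
- [GPV19] B. Ghazi, R. Pagh, A. Velingker. Scalable and differentially private distributed aggregation in the shuffled model. arXiv:1906.08320.
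- [HIKR23] S. Halevi, Y. Ishai, E. Kushilevitz, T. Rabin. Additive randomized encodings and their applications. CRYPTO 2023.
- [IKOS06] Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai. Cryptography from anonymity. FOCS 2006.
- [KW93] M. Karchmer, A. Wigderson. On span programs. Structure in Complexity Theory 1993.
- [Li93] W. Li. The sharp Lipschitz constants for feasible and optimal solutions of a perturbed linear program. Linear Algebra and its Applications, 1993.
- [Mar86] K. Marton. A simple proof of the blowing-up lemma. IEEE Transactions on Information Theory, 1986.
- [MSVV21] A. Muñoz Medina, U. Syed, S. Vassilvitskii, E. Vitercik. Private optimization without constraint violations. AISTATS 2021; arXiv:2007.01181.
- [Sha79] A. Shamir. How to share a secret. Communications of the ACM, 1979.

## A Omitted proofs from Section 3

*Proof of Lemma 3.1.* We first analyze a unit shift of one coordinate. A uniform element of $\{0,\dots,2w-1\}$ equals $w$ times a fair bit, plus an independent uniform element of $\{0,\dots,w-1\}$. So one coordinate of $\eta$ has the form $wY+U_1+U_2$ plus independent noise, where $Y\sim\mathrm{Bin}(r,1/2)$ and $U_1,U_2$ are uniform on $\{0,\dots,w-1\}$. By post-processing we may ignore the extra noise.

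Let $p$ and $q$ be the mass functions of $wY+U_1+U_2$ and of $Y$. For $j=\lfloor z/w\rfloor$,
$$p(z)-p(z-1)=\frac{q(j)-q(j-1)}{w^2},\qquad\min\{p(z),p(z-1)\}\ge\frac{\min\{q(j),q(j-1)\}}w.$$
Let $\tau=6\sqrt{\ell/r}\le1$, so that $\epsilon/\Delta\ge\tau/w$. A unit shift in either direction is then $(\epsilon/\Delta,\delta_1)$-indistinguishable from no shift, where
$$\delta_1=\frac1w\sum_j\Big(|q(j)-q(j-1)|-\tau\min\{q(j),q(j-1)\}\Big)_+.$$

Let $q'$ be the mass function of $\mathrm{Bin}(r+1,1/2)$, and put $W=1-2j/(r+1)$. Then $q(j)=q'(j)(1+W)$ and $q(j-1)=q'(j)(1-W)$. When $j\sim q'$, the variable $W$ is an average of $r+1$ random signs. Hoeffding's inequality gives
$$w\delta_1=\mathbb E\big((2+\tau)|W|-\tau\big)_+\le3\,\mathbb E\big(|W|-\tau/3\big)_+\le6\int_{\tau/3}^\infty e^{-rx^2/2}\,dx\le\frac{18}{r\tau}e^{-r\tau^2/18}.$$
Since $r\tau^2=36\ell$ and $w\ge\tau\Delta/\epsilon$, we get $\delta_1\le\delta^2/\Delta$.

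The coordinates of $\eta$ are independent, and the constraint vectors of neighboring databases differ by at most $\Delta$ unit shifts. Chaining these shifts gives $(\epsilon,\,e^\epsilon\Delta\delta_1)$-DP, and $e^\epsilon\Delta\delta_1\le3\delta^2$. ∎

*Proof of Lemma 3.6.* Let $t=\lceil\ell/(8\epsilon)\rceil$, so that $t\le\ell/(4\epsilon)\le N$. Define
$$\pi_k=\Pr[k(D)=k],\qquad\beta_k=\Pr\big[\,|M(D)-k|\ge t/2\ \big|\ k(D)=k\,\big].$$
Uniform databases with counts $k$ and $k+t$ can be coupled to differ in $t$ records. The open intervals of radius $t/2$ around $k$ and $k+t$ are disjoint. Group privacy therefore gives
$$1-\beta_k\le e^{\epsilon t}\beta_{k+t}+\delta\,\frac{e^{\epsilon t}-1}{e^\epsilon-1}\le\delta^{-1/4}\beta_{k+t}+\frac{\delta^{3/4}}\epsilon.$$
The last term is at most $1/2$, so $\beta_k+\beta_{k+t}\ge\delta^{1/4}/2$.

Let $k_0=\lceil(N+t)/2\rceil$. If $k+t\ge k_0$, then $\pi_k\ge\pi_{k+t}$. Hence
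$$2\sum_k\pi_k\beta_k\ \ge\sum_{k_0\le k+t\le N}\pi_{k+t}(\beta_k+\beta_{k+t})\ \ge\ \frac{\delta^{1/4}}2\Pr[k(D)\ge k_0].$$

The distribution $\mathrm{Bin}(N,k_0/N)$ has median $k_0$. Changing measure to it and applying the Cauchy–Schwarz inequality gives
$$\frac14\le\Pr[k(D)\ge k_0]\,\big(1+(2k_0/N-1)^2\big)^N\le\Pr[k(D)\ge k_0]\,e^{(t+1)^2/N}.$$
Since $(t+1)^2\le4t^2\le N\ell/4$, we get $\Pr[k(D)\ge k_0]\ge\delta^{1/4}/4$. Therefore $\sum_k\pi_k\beta_k\ge\sqrt\delta/16\ge4\delta$. Finally, $t/2\ge\ell/(16\epsilon)$, which proves the lemma. ∎
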